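# Existence of equilibria in multi-leader–multi-follower games with many followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-leader–multi-follower game (MLMFG) may have no equilibrium, because inequality constraints put kinks into the followers' response. When the followers are numerous and heterogeneous, the kinks average out, and one may expect equilibria to reappear. We show that this expectation is false in general and determine when it is true. We consider $M$ nonlinear, constrained, interacting followers with independent types, under a vanishing perturbation of the data. Under strong monotonicity and nondegeneracy assumptions, the probability that a leader–follower Nash equilibrium exists converges to a number $p>0$, which is determined by a game on a Poisson hyperplane process. For sufficiently heterogeneous followers, $p=1$ if and only if this limit game is convex or has a weighted potential. Every value in $(0,1)$ occurs, and even a Bouligand stationary equilibrium can be exponentially unlikely in the number of leaders. Nevertheless, every accumulation point of the response smoothing method is a global equilibrium up to an error of order $M^{-2}$, and this order is optimal whenever $p<1$.

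## 1 Introduction

In a multi-leader–multi-follower game (MLMFG), several leaders commit to their strategies simultaneously, and several followers then play a Nash game. Electricity markets and the pricing of edge computing are typical applications; see [1, 11, 13]. In many of them, a few leaders face a large population of small followers.

The basic difficulty is existence. Even a unique response has a kink wherever a constraint becomes active, and Pang and Fukushima [17] gave a game with two leaders and one follower that has no leader–follower (LF) Nash equilibrium. The known existence results mainly follow two lines. The first makes each leader's reduced problem convex [5, 9, 12, 18]. The second assumes that the leaders' costs have a potential [9, 15].

For games outside these classes, Hori, Tsuyuguchi and Fukuda [11] turned to stationarity. They smooth the followers' response and show convergence to a Clarke or Bouligand stationary equilibrium. Their theorem assumes that the limits of the smoothed partial Jacobians lie in the partial Clarke Jacobian and, in the Bouligand case, that the reduced costs are regular. More recently, Hori, Okuno and Fukuda [10] related the equilibria of an MLMFG to those of a penalized game. These results do not say how often an equilibrium exists. They also do not bound what a leader can gain by leaving a computed stationary point.

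A large population suggests a third route to existence. Aggregation over a continuum of consumers smooths demand [19] and can produce a well-behaved game [3]. The theory of sample average approximation shows that equilibria or stationary points of sampled games approach those of the continuum game [5, 20]. However, it does not show that a nonconvex sampled game has an equilibrium. With $M$ followers, a ball of radius $1/M$ meets a number of kinks of order one. Each kink changes a leader's gradient by order $1/M$, as much as the smooth part does across the ball. Thus the kinks never become negligible at the scale on which existence is decided.

In this paper, we identify the game that appears at this scale and use it to decide the question. Under the assumptions stated below, the contributions are as follows:

1. The probability that an LF Nash equilibrium exists has a limit $p>0$ (Theorems 4.9 and 5.2).
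2. We have $p=1$ exactly when every finite quadratic game assembled from the kinks of the model has an equilibrium (Theorem 5.2). If the kinks point in all directions, this happens **only in the convex case and the weighted potential case** (Theorem 5.4). In this setting, the two known existence mechanisms are therefore the only ones.
3. When the kinks are concave for some leader, a ratio of two determinants bounds the probability that a Bouligand stationary equilibrium exists (Theorem 4.10).
4. At every accumulation point of the method of [11], no leader can gain more than $O(M^{-2})$, in probability, by any deviation. No assumption on limits of Jacobians is needed, and no method achieves a better order when $p<1$ (Theorem 4.9).

The closest analogues we know concern finite games. They are the limit $1-1/e$ for the probability of a pure equilibrium under independent payoffs [6, 7], and the necessity of potentials in cost sharing games [8]. Our proofs do not use these results.

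Section 2 gives a localization lemma, and Section 3 describes the model. Section 4 proves the limit theorem, and Section 5 characterizes the case $p=1$. Section 6 works out examples, and Section 7 concludes.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$, $D$ for the Jacobian, $\partial$ for the Clarke subdifferential [4], and $\mathcal N$ for the normal cone. The norm of a set is the supremum of the norms of its elements. Positive definite matrices need not be symmetric. The constant $C$ may change from line to line.

A vector $a\in\mathbb R^n$ has blocks $a^\nu\in\mathbb R^{n_\nu}$, $\nu=1,\dots,N$, and a matrix $A$ has blocks $A_{\nu\nu'}$. For $c\in\mathbb R^N$, let
$$c\circ a:=(c_1a^1,\dots,c_Na^N).$$

Consider a game in which player $\nu$ minimizes a locally Lipschitz, directionally differentiable cost $\vartheta^\nu(h^\nu,h^{-\nu})$ over a closed convex set $Z^\nu$. Let $Z=\prod_\nu Z^\nu$ and
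$$\operatorname{Gap}(h):=\max_\nu\Big[\vartheta^\nu(h)-\inf_{Z^\nu}\vartheta^\nu(\cdot,h^{-\nu})\Big].$$
The Nash equilibria are the zeros of the gap.

**Definition 2.1.** A point $h\in Z$ is *B-stationary* if every player's directional derivative is nonnegative on that player's tangent cone. A *field* of the game is a set-valued map $\mathcal F=\prod_\nu\mathcal F^\nu$ with $\partial_{h^\nu}\vartheta^\nu(h)\subset\mathcal F^\nu(h)$. Given a field, $h$ is *stationary* if $0\in\mathcal F(h)+\mathcal N_Z(h)$.

Local Nash equilibria are B-stationary. The B- and C-stationary equilibria of [11] are stationary for every field.

**Definition 2.2.** Fix $\mu\in(0,1)$. A game with field $\mathcal F$ and $0\in Z$ is *$R$-tame* if
$$\|\mathcal F(h)-\bar F(h)\|\le R+\tfrac{\mu}{2N}\|h\|\qquad\forall h\in Z$$
for some $\mu$-strongly monotone, $\mu^{-1}$-Lipschitz map $\bar F$ with $\bar F(0)=0$.

**Lemma 2.3.** There is $C_1=C_1(\mu,n)$ such that every $R$-tame game with $R\ge1$ has the following properties.

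(i) Every stationary point satisfies $\|h\|\le C_1R$ and $\operatorname{Gap}(h)\le C_1R^2$.

(ii) Let $R'\ge C_1R$ and $[-R',R']^n\subset Z$. The game and its restriction to this cube have the same points of gap at most $1$, with the same gaps. These points lie in the interior of the cube.

*Proof.* Suppose that $\operatorname{Gap}(h)\le1$. Ekeland's principle and $0\in Z$ give $\hat h^\nu\in Z^\nu$ and $f^\nu\in\mathcal F^\nu(\hat h^\nu,h^{-\nu})$ such that
$$\|\hat h^\nu-h^\nu\|\le1,\qquad\langle f^\nu,\hat h^\nu\rangle\le\|\hat h^\nu\|.$$
For a stationary point, the same holds with $\hat h=h$. Tameness gives $\|f^\nu-\bar F^\nu(\hat h)\|\le CR+\frac\mu{2N}\|\hat h\|$. Hence
$$\mu\|\hat h\|^2\le\langle\bar F(\hat h),\hat h\rangle\le CR\|\hat h\|+\tfrac\mu2\|\hat h\|^2,$$
and $\|h\|\le CR$.

Next, for all $h\in Z$ and $f^\nu\in\mathcal F^\nu(h)$,
$$\langle f^\nu,h^\nu\rangle\ge\tfrac\mu2\|h^\nu\|^2-C(R+\|h^{-\nu}\|)\|h^\nu\|.$$
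Thus the cost increases along rays outside a ball of radius $C(R+\|h^{-\nu}\|)$, and all best responses lie in that ball. The field is $O(R)$ on balls of radius $O(R)$, which gives (i). The restricted game is also $R$-tame, and applying the same bounds to both games gives (ii). ∎

## 3 The multi-leader–multi-follower games with many followers

### 3.1 The model

The followers have independent types $\xi_1,\dots,\xi_M\in\mathbb R^{n_0}$ with a common continuous density $\rho$, whose support $\Xi$ is compact. Leader $\nu$ solves
$$\min_{x^\nu\in X^\nu}\ \theta^\nu(x,\eta)+(q^\nu)^\top x^\nu,\qquad\eta:=e+\frac1M\sum_{\omega=1}^My^\omega.\tag{3.1}$$
Follower $\omega$, who takes its own effect on $\eta$ into account, solves
$$\min_{y^\omega\in\mathbb R^m}\ \gamma(x,y^\omega,\eta;\xi_\omega)\qquad\text{s.t. }g(x,y^\omega;\xi_\omega)\le0.\tag{3.2}$$

The vectors $q$ and $e$ are vanishing perturbations. They are independent of each other and of the types, and uniform on $[-\sigma_M,\sigma_M]^n$ and $[-\sigma'_M,\sigma'_M]^m$, where
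$$\sqrt{\log M/M}\ll\sigma'_M\ll\sigma_M\ll1.$$
All data are drawn before play and are known to all players.

**Assumption 3.1.** The functions $\theta^\nu,\gamma,g$ are $C^\infty$, and the following hold.

- (L1) Each $X^\nu$ is convex and compact.
- (F1) For $(x,\xi)$ near $X\times\Xi$, each $g_i$ is convex in $y$. The feasible sets are nonempty and uniformly bounded, and satisfy the linear independence constraint qualification (LICQ).
- (F2) $\nabla^2_{yy}\gamma\succeq\mu_1I$ and $\|\nabla^2_{y\eta}\gamma\|\le\mu_2<\mu_1$.

Let $Y$ be a closed ball containing a uniform neighborhood of all feasible sets. Let $V$ be a small compact convex neighborhood of $X\times Y\times\{0\}$. For $v=(x,\eta,\kappa)\in V$, let $r(v;\xi)$ be the solution of the strongly monotone variational inequality with mapping $G:=\nabla_y\gamma+\kappa\nabla_\eta\gamma$ over the feasible set of type $\xi$. By (F2), $r$ is a contraction in $\eta$ with some modulus $\varrho<1$. Put
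$$r_M:=\frac1M\sum_\omega r(\cdot;\xi_\omega),\qquad\bar r:=\mathbb E\,r(\cdot;\xi).$$

For large $M$, the followers' problems are convex and their Nash equilibrium is unique. Its aggregate $\eta_M(x)$ solves
$$\eta=e+r_M(x,\eta,1/M).\tag{3.3}$$
Let $v_M(x):=(x,\eta_M(x),1/M)$ and $\Theta_M^\nu(x):=\theta^\nu(x,\eta_M(x))$. An *LF Nash equilibrium* is a Nash equilibrium of the game with costs $\Theta^\nu_M(x)+(q^\nu)^\top x^\nu$. We write $\operatorname{Gap}_M$ for the gap of this game and
$$\pi_M:=\mathbb P(\text{an LF Nash equilibrium exists}).$$

The *continuum game* is defined by $\eta(x)=\bar r(v(x))$, where $v(x):=(x,\eta(x),0)$. Its costs are $\Theta^\nu(x):=\theta^\nu(x,\eta(x))$, and we put $F:=(\nabla_{x^\nu}\Theta^\nu)_\nu$.

### 3.2 Kinks of the response

At a point $(v,\xi)$, let $\mathcal J_{0+}$ be the set of constraints with positive multiplier. Let $\mathcal J_{00}$ be the set of *degenerate* constraints, which are active with zero multiplier. For $\mathcal J_{0+}\subset I\subset\mathcal J_{0+}\cup\mathcal J_{00}$, the system
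$$G+\sum_{i\in I}\lambda_i\nabla_yg_i=0,\qquad g_i=0\quad(i\in I)$$
has a smooth local solution $(y^I,\lambda^I)$. The KKT pair is locally a continuous selection of these branches, so $r$ is Lipschitz [16, Chapter 4]. Let $s^I_j:=g_j(x,y^I;\xi)$.

**Assumption 3.2.** At each point of $V\times\Xi$, the vectors $\nabla_\xi s_j^{\mathcal J_{0+}}$, $j\in\mathcal J_{00}$, are linearly independent.

This holds automatically if the right-hand sides of the constraints are coordinates of the type. By LICQ, it also holds if the linear coefficients of the follower's cost are coordinates of the type.

Let $j\in\mathcal J_{00}\setminus I$. On the manifold of types where $s_i^{\mathcal J_{0+}}=0$ for all $i\in I\setminus\mathcal J_{0+}$, we have $y^I=y^{\mathcal J_{0+}}$. Assumption 3.2 therefore gives $\nabla_\xi s^I_j\ne0$. Since $y^{I\cup\{j\}}=y^I$ on $\{s^I_j=0\}$, the quotient $k:=(y^{I\cup\{j\}}-y^I)/s^I_j$ is smooth. In particular, near a point with $\mathcal J_{00}=\{j\}$,
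$$r=y^I+k\,s_+,\qquad I=\mathcal J_{0+},\quad s=s^I_j.\tag{3.4}$$
We cover $V\times\Xi$ by finitely many boxes on which the branches are defined and each $s^I_j$ has a partial derivative in $\xi$ bounded away from zero. The derivatives of $y^I,k,s$ of any fixed order are then uniformly bounded.

Let $\mathcal D(\xi)$ be the closed set of $v$ at which type $\xi$ has a degenerate constraint. Fix $\bar v\in\operatorname{int}V$, and let $S$ be the hypersurface of types with exactly one degenerate constraint at $\bar v$. Equip $S$ with the measure $\rho\|\nabla_\xi s\|^{-1}\,d(\text{area})$, and let $\Lambda_0$ be its image under $\xi\mapsto(k,\nabla_vs)$. This is a finite measure with compact support.

**Lemma 3.3.**

(i) $\mathbb P(\operatorname{dist}(v,\mathcal D(\xi))\le t)\le Ct$ for all $v\in V$ and $t>0$.

(ii) Let $R>0$, and let $v_t\to\bar v$ as $t\downarrow0$. There are sets $\Xi_t$ of types for which (3.4) holds on the ball of radius $Rt$ about $v_t$, such that
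$$\mathbb P\big(\xi\notin\Xi_t,\ \operatorname{dist}(v_t,\mathcal D(\xi))\le Rt\big)=o(t).$$
Moreover, the measures $t^{-1}\mathbb P\big(\xi\in\Xi_t,\ (k,\nabla_vs,-s/t)(v_t;\xi)\in\cdot\,\big)$ converge weakly to $\Lambda_0\otimes db$ on $\{|b|\le CR\}$, where $C>\sup\|\nabla_vs\|$.

(iii) The function $\bar r$ is $C^2$, and
$$D^2\bar r(\bar v)[d,d]=\mathbb E\,D^2r(\bar v;\xi)[d,d]+\int k\,(\nabla_vs^\top d)^2\,d\Lambda_0.\tag{3.5}$$

*Proof.* (i) For small $t$, the event implies $|s^I_j(v;\xi)|\le Ct$ for one of finitely many functions. Apply Fubini's theorem along the coordinate in which that function is strictly monotone.

(ii) The set $S_2$ of types with at least two degenerate constraints at $\bar v$ is compact. By Assumption 3.2, it is covered by countably many manifolds of codimension two. Its projections onto the coordinate hyperplanes are therefore null. By the argument for (i), the $\delta$-neighborhood of $S_2$ contributes probability at most $t$ times a quantity that vanishes with $\delta$.

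The part of $S$ outside this neighborhood is compact, and (3.4) holds near it. The remaining types are nondegenerate in a fixed neighborhood of $\bar v$. Near the compact part of $S$, take the types with $|s(v_t;\xi)|\le CRt$ and use $s(v_t;\cdot)$ as a local coordinate. Continuity of $\rho$ gives the stated convergence there. Finally, let $\delta\to0$ sufficiently slowly.

(iii) By (i), $D\bar r=\mathbb E\,Dr$ is Lipschitz. Apply (ii) to $t^{-1}(D\bar r(v_t+td)-D\bar r(v_t))$. The smooth parts contribute $\mathbb E\,D^2r(\bar v;\xi)[d,\cdot]$ in the limit. The jumps contribute
$$\iint k\,\nabla_vs^\top\big(\mathbf 1\{\nabla_vs^\top d>b\}-\mathbf 1\{0>b\}\big)\,db\,d\Lambda_0=\int k\,\nabla_vs^\top(\nabla_vs^\top d)\,d\Lambda_0.$$
Since $\bar v$ and $v_t\to\bar v$ are arbitrary, $D\bar r$ is strictly differentiable everywhere, and hence $C^1$. ∎

**Assumption 3.4.** The mapping $F$ is strongly monotone on $X$, and $F(x^*)=0$ at some $x^*\in\operatorname{int}X$.

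From now on, $\bar v=v(x^*)$. Let $B:=(I-D_\eta\bar r(\bar v))^{-1}$. Define the *kink measure* $\Lambda$ as the image of $\Lambda_0$ under $(k,\nabla_vs)\mapsto(a,c)$, where
$$a:=Dv(x^*)^\top\nabla_vs,\qquad c_\nu:=\nabla_\eta\theta^\nu(x^*,\eta(x^*))^\top Bk.$$
Here $a$ is the normal of a kink. The kink is convex for leader $\nu$ if $c_\nu>0$ and concave if $c_\nu<0$. Put
$$A^\nu:=\nabla^2\Theta^\nu(x^*)-\int c_\nu aa^\top d\Lambda,\qquad K:=\int(c\circ a)a^\top d\Lambda,$$
and let $H:=DF(x^*)$ and $A:=H-K$. The $\nu$th block row of $A$ is that of $A^\nu$. By (3.5) and the chain rule, $A^\nu$ is the Hessian obtained when $D^2\bar r$ is replaced by $\mathbb E\,D^2r$, that is, when all active sets are frozen.

**Assumption 3.5.** The matrix $A$ is positive definite.

Assumptions 3.1, 3.2, 3.4 and 3.5 are in force throughout. Both the continuum game and the frozen game are thus strongly monotone, which isolates the effect of the kinks. We choose $\mu$ so that $F$ and all $A+\tau K$, $0\le\tau\le1$, are $2\mu$-strongly monotone and $(2\mu)^{-1}$-Lipschitz.

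### 3.3 Stationary points and the smoothing method

Let $\mathcal W_0$ be the set of matrices $W=(W_x,W_\eta,W_\kappa)$ with $\|W_\eta\|\le\varrho$ and $\|W\|\le C_0$, where $C_0$ is a large constant. Put $\mathcal W(v;\xi):=\{Dr(v;\xi)\}$ off $\mathcal D(\xi)$ and $\mathcal W(v;\xi):=\mathcal W_0$ on $\mathcal D(\xi)$. Let $\mathcal W_M(v)$ be the average of these sets over the followers, and define
$$\Phi^\nu(v,W):=\nabla_{x^\nu}\theta^\nu+W_{x^\nu}^\top(I-W_\eta)^{-\top}\nabla_\eta\theta^\nu,$$
$$\mathcal F^\nu_M(x):=\operatorname{co}\Phi^\nu\big(v_M(x),\mathcal W_M(v_M(x))\big).$$

**Proposition 3.6.** The map $q+\mathcal F_M$ is a field of the leaders' game, and a stationary point exists. Every accumulation point of the smoothing method of [11] is stationary.

*Proof.* The map $\mathcal W_M$ is upper semicontinuous and convex-valued, and it contains the Clarke Jacobian of $r_M$. Apply the mean value theorem to (3.3). The difference quotients of $\Theta_M^\nu$ near $x$ in a direction $d^\nu$ then accumulate only at numbers $\Phi^\nu(v_M(x),W)^\top d^\nu$ with $W\in\mathcal W_M(v_M(x))$. This proves the first claim, and Kakutani's theorem gives the second.

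The smoothing method replaces complementarity by $\lambda_iz_i=\varepsilon^2$, where $z=-g>0$, and computes stationary points of the resulting smooth game as $\varepsilon\downarrow0$. The smoothed KKT pairs converge to the exact ones [11, Section 4.1]. The smoothed gradients are given by $\Phi^\nu$ with $W=M^{-1}\sum_\omega Dr_\varepsilon(\cdot;\xi_\omega)$, where $r_\varepsilon$ is the smoothed individual response. It suffices to show that $Dr_\varepsilon$ accumulates only in $\mathcal W(v;\xi)$.

Smoothing adds a convex logarithmic barrier to the follower's cost, so $\|D_\eta r_\varepsilon\|\le\varrho$. The linear system for $Dr_\varepsilon$ has homogeneous part
$$\mathcal L\dot y+\nabla_yg\,\dot\lambda=0,\qquad t_i\nabla_yg_i^\top\dot y=(1-t_i)\dot\lambda_i,\qquad t_i=\frac{\lambda_i}{\lambda_i+z_i},$$
with $\mathcal L$ positive definite. The limits of these systems lie in a compact family with $t_i\in[0,1]$, where $t_i=0$ for inactive constraints. In each such system, $\dot\lambda_i\nabla_yg_i^\top\dot y\ge0$ forces $\dot y=0$, and LICQ gives $\dot\lambda=0$. The limits of $Dr_\varepsilon$ are therefore uniformly bounded, which fixes $C_0$. Off $\mathcal D(\xi)$, the limit system is the one defining $Dr$. ∎

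## 4 The Poisson limit and convergence of the existence probability

### 4.1 Tangent games

Let $\psi_b(t):=(t-b)_+$ for $b>0$, and $\psi_b(t):=(b-t)_+$ for $b\le0$.

**Definition 4.1.** Let $\Pi$ be a locally finite family of triples $(a,c,b)$ with *marks* $(a,c)\in\operatorname{supp}\Lambda$. Repetitions are allowed. The *tangent game* $\Gamma(\Pi,q)$ is the game on $\mathbb R^n$ with costs
$$\vartheta^\nu(h)=\tfrac12h^\top A^\nu h+(q^\nu)^\top h^\nu+\sum_\Pi c_\nu\psi_b(a^\top h)$$
and field $\mathcal F^\nu(h)=(Ah+q)^\nu+\sum_\Pi c_\nu a^\nu\partial\psi_b(a^\top h)$.

If $\Pi$ is finite, we may replace $\psi_b(t)$ by $(t-b)_+$ after translating $q$. Such a game is itself a quadratic MLMFG, in which each follower minimizes $\frac12(y-a^\top h+b)^2$ over $y\ge0$. It is tame with $\bar F(h)=Ah$.

Hereafter, $\Pi$ is a Poisson process with intensity $\Lambda\otimes db$. For $\tilde q$ independent of $\Pi$ and uniform on $[-L,L]^n$, define
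$$p(L):=\mathbb P\big(\Gamma(\Pi,\tilde q)\text{ has a Nash equilibrium}\big),\qquad p:=\liminf_{L\to\infty}p(L).$$

We will need to remove kinks without destroying monotonicity, and we do so gradually. For $b_0\ge1$ and a small fixed $\delta>0$, assign each point of $\Pi$ independently to $\Pi^{\rm out}$ with probability $\min\{1,\delta(\log(|b|/b_0))_+\}$. Assign the other points to $\Pi^{\rm in}$. These two processes are independent, and $\Pi^{\rm in}$ is finite.

**Lemma 4.2.** Uniformly in $b_0$, each of $\Gamma(\Pi,0)$, $\Gamma(\Pi^{\rm in},0)$ and $\Gamma(\Pi^{\rm out},0)$ is $R$-tame with probability at least $1-C/R$. For the first game, one can take $\bar F(h)=Hh$. The last game is $0$-tame with probability at least $1-C/b_0$.

*Proof.* Each process has intensity $\tau(|b|)\Lambda\otimes db$, where $0\le\tau\le1$ and $|\tau(b)-\tau(b')|\le\delta|\log(b/b')|$. Its mean field is
$$Ah+\int(c\circ a)\int_0^{a^\top h}\tau(|b|)\,db\,d\Lambda=\bar F(h)+O(\delta\|h\|),$$
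where $\bar F(h):=(A+\tau(\|h\|)K)h$. The Jacobian of $\bar F$ is $A+\tau K+O(\delta)$ almost everywhere. Thus $\bar F$ is admissible in Definition 2.2 when $\delta$ is small.

At a point with $\|h\|\le t$, the field has variance $O(t)$. The number of kinks meeting a ball of radius $\delta't$ is Poisson with mean $O(\delta't)$. Apply Chebyshev's inequality to both quantities on a $\delta't$-net, with $\delta'$ a small multiple of $\delta$. This gives
$$\mathbb P\Big(\sup_{\|h\|\le t}\|\mathcal F(h)-\mathbb E\mathcal F(h)\|>\delta t\Big)\le C/t.$$
Sum over $t=2^jR$, $j\ge0$. With probability at least $1-C/R$, the fluctuation is at most $2\delta\max\{\|h\|,R\}$ everywhere, which proves $R$-tameness.

For the last claim, take $R$ to be a small multiple of $b_0$. On $\|h\|\le R$, the field of $\Pi^{\rm out}$ is exactly $Ah=\bar F(h)$. ∎

We next show that existence is almost surely stable under small perturbations. This needs care, because an equilibrium can lie on several kinks, with a convex kink hiding a concave one. We use the following general position condition.

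**(G)** For each $\nu$, the image of $\Lambda$ under $(a,c)\mapsto c_\nu a^\nu$ is absolutely continuous on $\mathbb R^{n_\nu}$.

Consider a tangent game restricted to a cube. Write its finitely many kinks as $c_{i,\nu}(a_i^\top h-b_i)_+$. At an interior point $\bar h$, let
$$I=\{i:a_i^\top\bar h=b_i\},\qquad I_+=\{i:a_i^\top\bar h>b_i\},\qquad T^\nu d:=\big((a_i^\nu)^\top d\big)_{i\in I}.$$
Consider the affine system in $h$ and $\lambda_i\in\mathbb R^N$,
$$Ah+q+\sum_{i\in I_+}c_i\circ a_i+\sum_{i\in I}\lambda_i\circ a_i=0,\qquad a_i^\top h=b_i\quad(i\in I).\tag{4.1}$$
If $(\bar h,\lambda)$ solves it, a small deviation $d$ changes the cost of player $\nu$ by
$$\chi^\nu(T^\nu d)+\tfrac12d^\top A_{\nu\nu}d,\qquad\chi^\nu(z):=\sum_{i\in I}\big(c_{i,\nu}(z_i)_+-\lambda_{i,\nu}z_i\big).\tag{4.2}$$

**Definition 4.3.** An interior equilibrium $\bar h$ is *regular* if the following hold:

- (a) Each $\bar h^\nu$ is the unique best response.
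- (b) The linear part of (4.1) is onto, and each $T^\nu$ is injective or surjective.
- (c) For some solution $(\bar h,\lambda)$ of (4.1), each $\chi^\nu$ is positive on the nonzero vectors in the range of $T^\nu$.

**Lemma 4.4.** Assume (G), and restrict $\Gamma(\Pi,\tilde q)$ to a cube. Almost surely, if there is an interior equilibrium, then there is a regular one.

*Proof.* By (G), almost surely all $c_{i,\nu}$ are nonzero and all possible $T^\nu$ have full rank. We claim that almost surely, for every $I$ and $\nu$, the function
$$d\mapsto\sum_{i\in I}c_{i,\nu}|(a_i^\nu)^\top d|\tag{4.3}$$
is positive off $\ker T^\nu$ whenever it is nonnegative.

If $|I|\le n_\nu$, nonnegativity forces all the coefficients to be positive. If $|I|>n_\nu$, the function is linear on finitely many pointed cones. Each extreme ray of these cones is determined by $n_\nu-1$ of the vectors $c_{i,\nu}a_i^\nu$. By (G) for the remaining vectors, the value on that ray is almost surely nonzero. The claim follows.

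Fix such marks. The conditional law of $(b,q)$ is absolutely continuous. Outside a null set, (4.1) is solvable only when its linear part is onto. Take $(b,q)$ outside this set, with an interior equilibrium $\bar h$.

Optimality along $\ker T^\nu$ yields a solution $(\bar h,\lambda)$ of (4.1), so (b) holds. By (4.2), $\chi^\nu(T^\nu d)\ge0$ for all $d$. Adding the values at $d$ and $-d$ shows that (4.3) is nonnegative. We now make two arbitrarily small changes of $(b,q)$.

First, replace each $b_i$ by $a_i^\top\bar h+(1+t)(b_i-a_i^\top\bar h)$, where $t>0$. If the cost increment of player $\nu$ was $\frac12d^\top A_{\nu\nu}d+\varphi(d)\ge0$, it becomes
$$\tfrac12d^\top A_{\nu\nu}d+(1+t)\,\varphi\Big(\frac d{1+t}\Big)\ge\frac t{2(1+t)}\,d^\top A_{\nu\nu}d.$$
This gives (a).

Second, change $q$ so that $\lambda_i$ becomes $(1-t')\lambda_i+t'c_i/2$. Then $\chi^\nu(z)$ becomes
$$(1-t')\chi^\nu(z)+\tfrac{t'}2\sum_{i\in I}c_{i,\nu}|z_i|,$$
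which gives (c). For small $t'>0$, property (a) persists near $\bar h$ by (4.2), and elsewhere by compactness.

Thus $(b,q)$ lies in the closure of the set $U$ of parameters with a regular equilibrium. The set $U$ is semialgebraic, so $\overline U\setminus U$ has lower dimension [2, Section 2.8] and is null. ∎

Write the costs of a restricted tangent game as $f^\nu(h,\zeta(h)_+)$. Here $\zeta_i(h)=a_i^\top h-b_i$, and $f^\nu(h,u)$ is a quadratic function of $h$ plus $\sum_ic_{i,\nu}u_i$. We say that games *converge piecewise smoothly* to this game if their costs have the form
$$f_M^\nu(h,u_M(h)),\qquad u_M(h)=\zeta_M(h,u_M(h))_+,$$
where $u_M$ is uniformly bounded and $(f_M^\nu,\zeta_M)\to(f^\nu,\zeta)$ in $C^2$, for $h$ near the cube and $u$ in bounded sets.

**Lemma 4.5.** If the limit game has a regular equilibrium, then the converging games have an equilibrium for all large $M$.

*Proof.* Near $\bar h$, the kinks outside $I$ keep their signs. The implicit function theorem eliminates their variables $u_i$ and preserves $C^2$ convergence. So we may assume locally that all kinks belong to $I$. Consider the equations
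$$\nabla_{h^\nu}\Big[f^\nu_M+\sum_{i\in I}\lambda_{i,\nu}\zeta_{M,i}\Big](h,0)=0\quad\forall\nu,\qquad\zeta_M(h,0)=0.$$
They converge locally uniformly to the surjective affine system (4.1). By Brouwer's theorem, they have solutions $(h_M,\lambda_M)\to(\bar h,\lambda)$, and $u_M(h_M)=0$.

Let player $\nu$ deviate from $h_M$ by $d$ in a fixed small ball. Let $z$ be the resulting value of $\zeta_M$, so that $u=z_+$ and $z=T^\nu d+o(1)\|d\|$. Expanding the bracket above shows that the cost changes by
$$\chi^\nu(z)+o(1)\|z\|+\tfrac12d^\top A_{\nu\nu}d+o(1)\|d\|^2.$$
If $T^\nu$ is surjective, then $z$ lies in its range. If it is injective, then $z$ lies within $o(1)\|z\|$ of its range. In both cases, (c) gives $\chi^\nu(z)\ge\|z\|/C$, so the change is nonnegative. Deviations outside the small ball are unprofitable by (a) and uniform convergence. ∎

### 4.2 Convergence to the tangent game

Let $\Delta:=\mathcal W_M-D\bar r$ and
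$$\operatorname{osc}(v_0,t):=\sup_{\|v-v_0\|\le t}\|\Delta(v)-\Delta(v_0)\|.$$
Let $\Omega_M$ be the event that $\|r_M-\bar r\|+\|\Delta\|\le C\sqrt{\log M/M}$ on $V$.

**Lemma 4.6.** For large $C$, $\mathbb P(\Omega_M)\to1$. For deterministic $v_0$ and every $\delta>0$,
$$\mathbb P(\operatorname{osc}(v_0,t)>\delta t)\le C_\delta/(Mt).$$
Each moment of $\operatorname{osc}(v_0,t)/t$ is bounded uniformly in $v_0$, $M$ and $t\ge1/M$.

*Proof.* For $\|v'-v\|\le t$, we have
$$\|\mathcal W(v';\xi)-\mathcal W(v;\xi)\|\le Ct+C\,\mathbf 1\{\operatorname{dist}(v,\mathcal D(\xi))\le t\}.\tag{4.4}$$
By Lemma 3.3(i), the indicator has mean $O(t)$. For the first claim, apply Hoeffding's inequality to $r$, $Dr$ and these indicators on an $M^{-1/2}$-net.

For $\|v-v_0\|\le t$, the centered variable $\Delta(v)-\Delta(v_0)$ has variance $O(t/M)$. The fraction of followers with $\operatorname{dist}(v,\mathcal D(\xi))\le\delta't$ has mean $O(\delta't)$ and variance $O(t/M)$. Chebyshev's inequality on a $\delta't$-net gives the second claim.

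Finally, (4.4) bounds $\operatorname{osc}(v_0,t)$ by $Ct$ plus $C/M$ times a binomial variable of mean $O(Mt)$. This gives the moment bounds. ∎

For a fixed $x_0$, the set $\mathcal F_M(x_0)$ is almost surely a single point $F_M(x_0)$. Substitute
$$x=x_0+h/M,\qquad q=-F_M(x_0)+\tilde q/M.$$
Multiply the costs by $M^2$ and drop terms that a player cannot influence. We obtain a game $\Gamma_M(x_0,\tilde q)$ with costs
$$M^2\big[\Theta^\nu_M(x_0+h/M)-\Theta_M^\nu(x_0)-\nabla\Theta_M^\nu(x_0)^\top h/M\big]+(\tilde q^\nu)^\top h^\nu.$$
Its field is $\tilde q+\tilde{\mathcal F}_M(h)$, where $\tilde{\mathcal F}_M(h):=M(\mathcal F_M(x_0+h/M)-F_M(x_0))$. For $L\ge1$, let
$$Q_L:=H^{-1}[-L,L]^n,\qquad J_L:=L^{-1}\sup_{h\in Q_L}\|\tilde{\mathcal F}_M(h)-Hh\|.$$

**Proposition 4.7.** Let $x_0=x_M\to x^*$ be deterministic.

(i) $\limsup_M\mathbb P(\Gamma_M(x_M,0)\text{ is not }R\text{-tame})\le C/R$.

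(ii) Each moment of $J_L\mathbf 1_{\Omega_M}$ is bounded, and
$$\limsup_M\mathbb E\big[((1+J_L)^n-1)\mathbf 1_{\Omega_M}\big]\le\epsilon_L,$$
where $\epsilon_L\to0$ as $L\to\infty$ and $\epsilon_L$ does not depend on $(x_M)$.

(iii) For each cube, the games can be realized on one probability space so that, almost surely, $\Gamma_M(x_M,0)$ converges piecewise smoothly to $\Gamma(\Pi,0)$ on the cube.

*Proof.* We first remove the dependence of $v_0:=v_M(x_M)$ on the types. Given types in $\Omega_M$, the map $\eta\mapsto\eta-r_M(x_M,\eta,1/M)$ is bi-Lipschitz. Its value at $\eta(x_M)$ is $o(\sigma'_M)$, and its Jacobian within distance $O(\sigma'_M)$ is $B^{-1}+o(1)$.

By (3.3) and a change of variables, the conditional law of $\eta_M(x_M)$ is at most $1+o(1)$ times the uniform law on a deterministic set
$$\eta(x_M)+(1+o(1))B[-\sigma'_M,\sigma'_M]^m.$$
This domination transfers both moment bounds and limit laws. We may therefore assume that $v_0=(x_M,\eta_0,1/M)\to\bar v$ is deterministic and that $e=\eta_0-r_M(v_0)$, which is $O(\sigma'_M)$ on $\Omega_M$.

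On $\Omega_M$, we have $v_M(\cdot)\to v(\cdot)$ and $Dv_M\to Dv$ essentially uniformly. Since $\bar r$ is $C^2$, the map
$$x\mapsto\Phi\big(v_M(x),D\bar r(v_M(x))+\Delta(v_0)\big)-F(x)$$
has Lipschitz constant $o(1)$. Consequently,
$$\big\|\tilde{\mathcal F}_M(h)-M\big(F(x_M+h/M)-F(x_M)\big)\big\|\le o(1)\|h\|+CM\operatorname{osc}(v_0,C\|h\|/M).$$
Summing Lemma 4.6 over dyadic radii gives (i). The same estimate gives
$$J_L\le o(1)+C(M/L)\operatorname{osc}(v_0,CL/M),$$
so (ii) follows from the tail and moment bounds of that lemma.

For (iii), apply Lemma 3.3(ii) with $t=1/M$ and a large radius. The Poisson limit theorem and the Skorokhod representation [14] give a coupling with the following properties for large $M$. A fixed finite number of followers have the form (3.4) on the ball, and their data $(k_i,\nabla_vs_i,-Ms_i)$ converge to the points of a Poisson process with intensity $\Lambda_0\otimes db$. All other followers are nondegenerate on the ball.

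Let $r^0_M$ be $r_M$ with the terms $k_i(s_i)_+$ removed. Its third derivatives on the ball are bounded. By the law of large numbers, its value and first two derivatives at $v_0$ converge to $\bar r$, $D\bar r$ and $\mathbb E\,D^2r$ at $\bar v$. We include this convergence in the coupling.

Define $\hat v(h,u)=(x_M+h/M,\hat\eta,1/M)$ by the smooth equation
$$\hat\eta=e+r_M^0(\hat v)+M^{-2}\sum_ik_i(\hat v)u_i,$$
and put $\zeta_{M,i}:=Ms_i(\hat v)$. Equation (3.3) is then equivalent to $u=\zeta_M(h,u)_+$.

Implicit differentiation shows that $\zeta_{M,i}\to a_i^\top h-b_i$ in $C^2$. It also shows that, after subtracting an affine function of $h$,
$$M^2\theta^\nu(x_M+h/M,\hat\eta)\to\tfrac12h^\top A^\nu h+\sum_ic_{i,\nu}u_i\qquad\text{in }C^2.$$
Almost surely all $b_i$ are nonzero. The costs of both $\Gamma_M(x_M,0)$ and $\Gamma(\Pi,0)$ have zero value and gradient at the origin, so the affine parts converge as well. ∎

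The next lemma passes from a fixed base point to the random location of the equilibria.

**Lemma 4.8.** Fix $L$ and a property of stationary points, which may depend on $M$ and on the whole game. Let $\mathcal A_M$ be the event that some stationary point has this property. There are deterministic $x_M\to x^*$ such that
$$\mathbb P(\mathcal A_M)\le(2L)^{-n}\,\mathbb E[\mathbf 1_{\Omega_M}\operatorname{vol}U_M]+o(1),\tag{4.5}$$
where $U_M$ is the set of $\tilde q$ for which $\Gamma_M(x_M,\tilde q)$ has such a point in $Q_L$. In particular, for $\tilde q$ uniform on $[-L,L]^n$,
$$\mathbb P(\mathcal A_M)\le\mathbb P\big(\Gamma_M(x_M,\tilde q)\text{ has such a point}\big)+\epsilon_L+o(1).\tag{4.6}$$

*Proof.* On $\Omega_M$, we have $\mathcal F_M=F+o(\sigma_M)$ uniformly. By strong monotonicity, every stationary point is within $O(\sigma_M)$ of $x^*$. It is therefore interior and satisfies $H(x-x^*)=-q+o(\sigma_M)$.

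All these points are covered by $(1+o(1))(\sigma_MM/L)^n$ deterministic cells $x_0+Q_L/M$. For each cell, the conditional density of $\tilde q=M(q+F_M(x_0))$, given $e$ and the types, is at most $(2\sigma_MM)^{-n}$. Moreover, $U_M\subset(1+J_L)[-L,L]^n$. Sum over the cells and let $x_M$ be the center of a cell with the largest contribution. Both inequalities then follow from Proposition 4.7(ii). ∎

**Theorem 4.9.**

(i) The random variable $M^2\sup\{\operatorname{Gap}_M(x):x\text{ stationary}\}$ is bounded in probability. This bound covers all accumulation points of the smoothing method.

(ii) We have
$$\lim_{\delta\downarrow0}\limsup_{M\to\infty}\mathbb P\Big(\min_X\operatorname{Gap}_M\le\delta M^{-2}\Big)\le p.$$
In particular, $\limsup_M\pi_M\le p$.

(iii) Under (G),
$$\lim_{M\to\infty}\pi_M=\lim_{L\to\infty}p(L)=p.$$

*Proof.* Fix $L$. By Lemma 4.2 and Proposition 4.7(i), both $\Gamma(\Pi,\tilde q)$ and $\Gamma_M(x_M,\tilde q)$ are $R$-tame except on an event whose limiting probability vanishes as $R\to\infty$.

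For (i), apply (4.6) to the property $M^2\operatorname{Gap}_M(x)>C_1R^2$ and use Lemma 2.3(i). Let $R\to\infty$ and then $L\to\infty$.

For the other claims, Lemma 2.3(ii) lets us restrict both games to a large cube, where we use the coupling of Proposition 4.7(iii). The minimal gaps on the cube converge. For $\delta<1$, inequality (4.6) therefore gives
$$\limsup_M\mathbb P\big(\min\operatorname{Gap}_M\le\delta M^{-2}\big)\le\mathbb P\big(\Gamma(\Pi,\tilde q)\text{ has a point of gap}\le\delta\big)+\epsilon_L.$$
As $\delta\downarrow0$, the right-hand side tends to $p(L)+\epsilon_L$. This proves (ii).

For (iii), take the property that the game has no Nash equilibrium. A stationary point always exists, so $\mathbb P(\mathcal A_M)=1-\pi_M$. By Lemmas 4.4 and 4.5, an equilibrium of the limit game almost surely yields one of the restricted rescaled game for all large $M$. Hence
$$\limsup_M(1-\pi_M)\le1-p(L)+\epsilon_L.$$
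It follows that $\liminf_M\pi_M\ge\limsup_Lp(L)$. Together with (ii), this proves (iii). ∎

**Remark 4.1.** Suppose instead that $(q,e)$ has a fixed density, and that the assumptions and (G) hold for almost every value of it. Adding our vanishing perturbation changes its law by $o(1)$ in total variation. Thus $\pi_M$ converges to the average of the corresponding values of $p$.

**Theorem 4.10.** Suppose that $c_1<0$ and $a^1\ne0$ for $\Lambda$-almost every $(a,c)$. Then
$$\limsup_{M\to\infty}\mathbb P(\text{a B-stationary equilibrium exists})\le\frac{\det A}{\det H}.$$

*Proof.* Apply (4.5) with $L=1$, and use the coupling of Proposition 4.7(iii) on a cube containing $Q_1$. Choose a direction $d$ of leader 1 that is orthogonal to none of the finitely many $a_i^1$. At a point with a nonempty set $I$ of active kinks, the directional derivatives of this leader's cost along $d$ and $-d$ sum to
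$$\sum_{i\in I}c_{i,1}|(a_i^1)^\top d|+o(1)<0.$$
Thus, for large $M$, no B-stationary point in $Q_1$ lies on a kink.

Off the kinks, $\tilde{\mathcal F}_M$ is smooth with Jacobian $A+o(1)$. The area formula gives
$$\operatorname{vol}U_M\le(\det A+o(1))\operatorname{vol}Q_1=2^n\det A/\det H+o(1).$$
Proposition 4.7(ii) provides uniform integrability, so we may take expectations. ∎

## 5 Characterization of asymptotically sure existence

We begin with a mass transport argument of the kind that is standard for stationary point processes.

**Lemma 5.1.** If the pairs $(\Pi,q)$ with an equilibrium have positive $\mathbb P\otimes\operatorname{vol}$ measure, then $p>0$. If the pairs without an equilibrium have positive measure, then $p<1$.

*Proof.* Moving the origin to $z$ replaces $b$ by $b-a^\top z$, and $q$ by the value of the field at $z$. This map $\mathsf S_z$ preserves both $\mathbb P\otimes\operatorname{vol}$ and the existence of an equilibrium.

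By Lemma 4.2, the set in question has a subset $\mathcal A$ of measure $\alpha>0$ on which the game is $R$-tame with $\bar F(h)=Hh$, for some $R$. If $\mathsf S_z(\Pi,q)\in\mathcal A$, tameness at $h=-z$ gives $\|q\|\le R+C\|z\|$. If also $\mathsf S_{z'}(\Pi,q)\in\mathcal A$, tameness at $h=z'-z$ gives $\|z-z'\|\le CR$.

Integrate over $\|z\|\le L/C'$, with $C'$ large. For large $L$, Fubini's theorem gives
$$\alpha L^n\le CR^n\,\mathbb E\operatorname{vol}\{q\in[-L,L]^n:(\Pi,q)\text{ belongs to the set}\}.$$
Thus $p(L)$ or $1-p(L)$, respectively, is bounded away from zero. ∎

**Theorem 5.2.** We always have $p>0$. Moreover, $p=1$ if and only if every finite tangent game has a Nash equilibrium.

*Proof.* Suppose that some finite tangent game has no equilibrium. After dropping kinks with $a_i=0$ and translating, we may assume that all $b_i\ne0$. By Lemma 2.3(ii) and compactness, nonexistence persists on a bounded neighborhood $O$ of its parameters.

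For large $b_0$, consider the set on which $(\Pi^{\rm in},q)\in O$ and $\Gamma(\Pi^{\rm out},0)$ is $0$-tame. It has positive measure, by independence, Lemma 4.2, and the fact that the marks lie in $\operatorname{supp}\Lambda$.

On this set, $\Gamma(\Pi,q)$ and $\Gamma(\Pi^{\rm in},q)$ are $R$-tame with $R$ independent of $b_0$. For large $b_0$, they coincide on $[-C_1R,C_1R]^n$. By Lemma 2.3(ii), they have the same equilibria. Lemma 5.1 now gives $p<1$. The same argument applied to games without kinks, which have the equilibrium $-A^{-1}q$, gives $p>0$.

Conversely, suppose that every finite tangent game has an equilibrium. Fix $q$ and $R\ge1$. With probability at least $1-C/R$, both $\Gamma(\Pi,q)$ and $\Gamma(\Pi^{\rm in},q)$ are $(R+\|q\|)$-tame. For large $b_0$, they then have the same equilibria, and the second game is finite. Letting $R\to\infty$ gives $p(L)=1$ for every $L$. ∎

A single kink already gives an explicit test for nonexistence.

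**Lemma 5.3.** Let $A$ be positive definite with symmetric diagonal blocks, and let $c_\nu<0$.

(i) If $a^\nu\ne0$ and
$$a^\top A^{-1}(c\circ a)>c_\nu(a^\nu)^\top A_{\nu\nu}^{-1}a^\nu,\tag{5.1}$$
then, for some $q$, the game with the single kink $(a,c,0)$ has no equilibrium.

(ii) If (5.1) fails for all $a$ with $a^\nu\ne0$, then $c\le0$ and $c_\nu A_{\nu'\nu}=c_{\nu'}A_{\nu\nu'}^\top$ for all $\nu'$.

*Proof.* (i) Write (5.1) as $\beta>c_\nu\alpha$, and write the kink as $(a^\top h)_+$. It is concave for player $\nu$, so no equilibrium lies on it. The only candidates are
$$h_-=-A^{-1}q\quad\text{on the side }a^\top h<0,\qquad h_+=h_--A^{-1}(c\circ a)\quad\text{on the side }a^\top h>0.$$
Choose $q$ so that $a^\top h_-=\beta/2$. Then $a^\top h_+=-\beta/2$.

The cost of player $\nu$ is the minimum of two quadratics that differ by $c_\nu a^\top h$. At either candidate, if it lies on its own side, the minimum over $h^\nu$ of the other quadratic differs from the current cost by
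$$\tfrac12c_\nu\beta-\tfrac12c_\nu^2\alpha<0.$$
Hence player $\nu$ has a profitable deviation.

(ii) By continuity, the right side of (5.1) minus the left side is nonnegative for all $a$. Take $a=A^\top z$, with $z$ supported on the blocks $\nu$ and $\nu'\ne\nu$. The difference equals
$$(z^{\nu'})^\top\big(c_\nu A_{\nu'\nu}-c_{\nu'}A_{\nu\nu'}^\top\big)z^\nu+(z^{\nu'})^\top\big(c_\nu A_{\nu'\nu}A_{\nu\nu}^{-1}A_{\nu'\nu}^\top-c_{\nu'}A_{\nu'\nu'}\big)z^{\nu'}.$$
This is affine in $z^\nu$, so the first matrix vanishes. The second is then positive semidefinite, which forces $c_{\nu'}\le0$. ∎

The last condition says that the kinks point in all directions.

**(R)** For $\Lambda$-almost every $(a,c)$ and every nonzero $a'\in\mathbb R^n$, there are $t\ne0$ and $t'>0$ such that $(ta',t'c)\in\operatorname{supp}\Lambda$.

**Theorem 5.4.** Assume (G) and (R). Then $\pi_M\to1$ if and only if one of the following holds:

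- **(Convexity)** $c\ge0$ for $\Lambda$-almost every $(a,c)$.
- **(Weighted potential)** There is $w\in\mathbb R^N$, $w>0$, such that the matrix with blocks $A_{\nu\nu'}/w_\nu$ is symmetric and $c\in\mathbb Rw$ for $\Lambda$-almost every $(a,c)$.

In every other case, $\pi_M$ converges to a number in $(0,1)$.

*Proof.* By Theorems 4.9 and 5.2, it suffices to decide whether every finite tangent game has an equilibrium.

In the convex case, the restriction of such a game to a cube has an equilibrium by Kakutani's theorem, and Lemma 2.3(ii) applies.

In the potential case, let $\hat A$ be the symmetric matrix in the statement. The matrix $A$ is similar to a matrix congruent to $\hat A$, and its eigenvalues have positive real parts. Hence $\hat A\succ0$. Write $c_i=t_iw$. The function
$$\tfrac12h^\top\hat Ah+\sum_\nu(q^\nu)^\top h^\nu/w_\nu+\sum_it_i\psi_{b_i}(a_i^\top h)$$
is a coercive weighted potential, and its minimizers are equilibria.

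Conversely, suppose that all finite tangent games have equilibria and that convexity fails. By (G) and (R), there is a vector $c$ with a negative entry and no zero entry that occurs, up to scaling, with every direction. Condition (5.1) is invariant under these scalings, so it fails for all $a$. Lemma 5.3(ii) gives $c<0$. Applying it to every $\nu$ gives
$$c_\nu A_{\nu'\nu}=c_{\nu'}A_{\nu\nu'}^\top\qquad\forall\nu,\nu'.\tag{5.2}$$
This is the required symmetry, with $w=-c$.

It remains to treat the other marks. Let $(\hat a,\hat c)\in\operatorname{supp}\Lambda$ have all blocks $\hat a^\nu\ne0$. By (G), this holds for almost every mark. For small $\delta>0$, put
$$A':=A+\delta(\hat c\circ\hat a)\hat a^\top.$$
We show that one-kink games with marks in $\operatorname{supp}\Lambda$ still have equilibria when $A$ is replaced by $A'$.

By rescaling $h$, finite tangent games still have equilibria when all kink terms are multiplied by $1/\ell$, for an integer $\ell\ge1$. Take $\ell$ copies of the given kink, together with the kinks $(\hat a,\hat c,b_j)$, where $b_j=(j+\frac12)/(\delta\ell)$, $j\in\mathbb Z$, and $|b_j|\le\ell$. Then
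$$\ell^{-1}\sum_j\psi_{b_j}(t)\to\delta t^2/2$$
locally uniformly, with slopes bounded by $\delta|t|+2$. For small $\delta$, these games are uniformly tame. Their equilibria are therefore bounded, and any accumulation point is an equilibrium of the one-kink game with matrix $A'$.

Consequently, (5.2) also holds for $A'$. Subtracting the two identities gives
$$(c_\nu\hat c_{\nu'}-c_{\nu'}\hat c_\nu)\,\hat a^{\nu'}(\hat a^\nu)^\top=0.$$
Hence $\hat c\in\mathbb Rc$. ∎

**Remark 5.1.** The sufficiency arguments for finite games are the classical ones used in [9, 15]. Condition (R) is used only for necessity. Without (G) or (R), a single mark in $\operatorname{supp}\Lambda$ satisfying Lemma 5.3(i) still gives $\limsup_M\pi_M<1$.

## 6 Examples

In the first two examples, leader $\nu$ chooses a scalar $x_\nu$ in a small interval about $0$ and has cost $\theta^\nu=\frac12x_\nu^2+w_\nu\eta$. A follower of type $(\alpha,\beta)$ solves
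$$\min_y\ \tfrac12(y-\alpha^\top x+\beta)^2\qquad\text{s.t. }0\le y\le\bar y,$$
where $\bar y$ is too large to be active. The law of $\alpha$ is symmetric. The variable $\beta$ is independent of $\alpha$, and its density equals $1$ near $0$. Then
$$\eta(x)=\eta(0)+\tfrac12\mathbb E(\alpha^\top x)^2,\qquad x^*=0,\qquad A=I,$$
and $\Lambda$ is the law of $(\alpha,w)$.

**Example 6.1 (one dissenting leader).** Let $\alpha$ have covariance $I$ and a density that is positive near $0$. Let $w_\nu>-1$ and $w_\nu\ne0$. Then (G) and (R) hold, and $H=I+\operatorname{diag}(w)$. In the continuum game, every leader has the dominant strategy $0$.

Nevertheless, Theorem 5.4 shows that $\pi_M\to1$ if and only if all $w_\nu$ have the same sign. For $w=(-\frac12,1,\dots,1)$, Theorem 4.10 gives
$$\limsup_{M\to\infty}\mathbb P(\text{a B-stationary equilibrium exists})\le2^{2-N}.$$
Thus, with many leaders, there is usually no B-stationary equilibrium for any method to find. The smoothing method still achieves a gap of order $M^{-2}$.

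**Example 6.2 (an exact value).** This is a random analogue of the example in [17]. Let $N=2$ and $\alpha=\alpha_0(1,1)$, where $\alpha_0$ has a density and unit variance. The type is $(\alpha_0,\beta)$. Let $w=(-w_0,w_0)$ with $0<w_0<1$. The symmetric part of $H$ is $\operatorname{diag}(1-w_0,1+w_0)$, and (G) holds. We claim that
$$\lim_{M\to\infty}\pi_M=1-w_0.$$

The tangent costs are
$$\tfrac12h_1^2+q_1h_1-U(t),\qquad\tfrac12h_2^2+q_2h_2+U(t),\qquad t=h_1+h_2.$$
Here $U$ is convex and piecewise linear, and $U'$ is a compound Poisson process with mean slope $w_0$.

An equilibrium avoids the kinks, because they are concave for player 1. Adding the two first-order conditions gives $t=-q_1-q_2$, so almost surely there is exactly one candidate. It is optimal for player 2 by convexity. It is optimal for player 1 exactly when $\varphi(t):=t^2/2-U(t)$ touches its convex envelope $\varphi^{**}$ at $t$.

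By stationarity, the probability of contact does not depend on $t$. The function $(\varphi^{**})'$ is Lipschitz, with derivative $1$ almost everywhere on the contact set and $0$ off it. The law of large numbers gives $\varphi(t)/t^2\to(1-w_0)/2$, and hence $(\varphi^{**})'(t)/t\to1-w_0$. The contact set thus has density $1-w_0$ almost surely. Taking expectations gives $p(L)=1-w_0$.

**Example 6.3 (price competition).** Two sellers set prices $x_\nu$ and have costs $\theta^\nu=-x_\nu\eta_\nu$. For a fixed $\delta\in(0,1)$, a consumer of type $\alpha\in\mathbb R^2$ minimizes
$$\tfrac12(y_1^2+y_2^2)+\delta y_1y_2-(\alpha-x)^\top y$$
over $0\le y\le\bar y$. Suppose that $x^*>0$, that everyone buys good 2, and that consumers on the verge of buying good 1 have positive density.

These conditions and our assumptions hold, for instance, when most types are near $(1,1)$ and a small fraction are spread near $[0,1]\times\{1\}$. One takes $X$ to be a small box about the equilibrium for the majority.

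Let $t:=\mathbb P(y_1>0)/(1-\delta^2)$ at $x^*$. Up to scaling of the mark,
$$a=(-1,\delta),\qquad c=(-x_1^*,\delta x_2^*),\qquad A=\begin{pmatrix}2t&-\delta t\\-\delta t&2+2\delta^2t\end{pmatrix}.$$
For $\nu=1$, the left side of (5.1) minus the right side equals
$$\frac{A_{11}}{\det A}\cdot\frac\delta2\Big(\frac\delta2x_1^*+\delta^2x_2^*\Big)>0.$$
By Remark 5.1, the probability that this duopoly has no pure price equilibrium stays bounded away from zero as the number of consumers grows.

## 7 Conclusion

We have shown that existence in an MLMFG with many followers is governed by a Poisson game at the scale $1/M$. A large population does not restore existence: every finite counterexample built from the available kinks reappears with positive probability. Under (G) and (R), only convexity or a weighted potential prevents this. At the same time, the smoothing method solves the game globally up to an error of order $M^{-2}$.

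Our proofs use the vanishing perturbation $(q,e)$, and we do not know whether it can be omitted. A formula for $p$ beyond special cases, and a full counterpart of Theorem 5.4 for local equilibria, also remain open.
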